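# An $O((\log\log\log n)^3)$-Approximation for the General Scheduling Problem on One Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**
The general scheduling problem (GSP) asks for a preemptive single-machine schedule of $n$ jobs with release dates that minimizes a sum of arbitrary nondecreasing functions of the completion times. It contains Unsplittable Flow Cover, weighted tardiness and weighted flow time. The best published polynomial time approximation ratio is $O(\log\log P)$, where $P$ is the ratio between the largest and the smallest job size (Bansal and Pruhs, FOCS 2010). We give a randomized polynomial time algorithm with expected ratio $O((\log\log\log n)^3)$, for arbitrary job sizes. The earlier algorithm treats the demands of the underlying covering problem as arbitrary numbers. We use that they are supermodular. This yields families of constraints that are closed under a union operation, and we prove that the fractional cover of such a family can be halved with almost no loss. Whether a constant ratio is possible in polynomial time remains open.

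**Keywords** General scheduling problem · Unsplittable flow cover · Approximation algorithms

## 1 Introduction

An instance of the general scheduling problem (GSP) consists of one machine and $n$ jobs. Job $j$ has an integer release date $r_j\ge0$, an integer size $p_j\ge1$, and a nondecreasing cost function $f_j$ with values in $\mathbb Q_{\ge0}\cup\{\infty\}$. We want a preemptive schedule that minimizes $\sum_j f_j(C_j)$, where $C_j$ is the completion time of $j$. We assume that each $f_j$ can be evaluated in polynomial time and that some schedule has finite cost.

If all release dates are zero, and each job has a due date, a penalty for missing it and a hard deadline, we obtain the Unsplittable Flow Cover problem (UFP-cover) [16]. It has a 4-approximation [8]. Cristi, Mari and Wiese [15] showed that its unweighted case is W[1]-hard but has a parameterized approximation scheme. These algorithms use that the constraints form a path, with one constraint for each point in time.

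With release dates there is a constraint for each time *interval*, and much less is known. Bansal and Pruhs [6] reduced GSP to a capacitated geometric covering problem and obtained an $O(\log\log P)$-approximation, where $P=\max_jp_j/\min_jp_j$. For exponentially large sizes this ratio is logarithmic in $n$. To our knowledge no better polynomial time ratio has been published, even for weighted tardiness (see [3]). With arbitrary demands, the geometric problem contains covering points by rectangles, where lower bounds for $\epsilon$-nets obstruct better rounding [5, 9, 19].

We show that the demands arising from scheduling have enough structure to get past this obstacle.

### 1.1 Our Contribution

**Theorem 1** *There is a randomized polynomial time algorithm for GSP on one machine that computes a schedule of expected cost $O((\log\log\log n)^3)\cdot OPT$.*

For $P\ge n^{\Omega(1)}$ this improves the ratio of [6] exponentially. It applies in particular to weighted tardiness and to UFP-cover with release dates.

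Section 2 follows [6]. We solve a linear program and fix tentative deadlines, so that every interval that is still overloaded is fractionally covered by *tasks* that are much larger than its overload. A task is an option to postpone the deadline of one job.

In Section 3 we reduce what remains to the following geometric problem. Each task $i$ has a position $\pi_i$, a deadline $C_i$, a size $p_i$ and a cost $c_i\ge 0$. The *box* of a triple $v=(s_v,t_v,\lambda_v)$ is
$$B(v)=\{i:\ s_v<\pi_i<t_v<C_i,\ p_i\ge\lambda_v\},$$
where $s_v$ and $t_v$ differ from all positions. We say that $u$ *crosses* $v$ if $s_u<s_v<t_u\le t_v$ and $\lambda_u>\lambda_v$. In this case $(s_u,t_v,\lambda_u)$ is the *extension* of $u$ by $v$. A family of triples is *closed* if it contains the extension whenever one member crosses another.

Intuitively, closure holds because a backlog of early jobs cannot shrink while jobs released later keep the machine busy.

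**Theorem 2** *Consider $N$ tasks, a finite closed family $\mathcal F$, and weights $y\in[0,1]^N$ with $y(B(v))\ge1$ for all $v\in\mathcal F$. In randomized polynomial time we can find a set of tasks that meets all these boxes and has expected cost $O((\log\log\log N)^3)\,c\cdot y$.*

In Section 4 we show that all but one type of pairs of tasks rarely share a small box. We also use sampling to reduce the number of tasks per box to $(\log\log N)^{O(1)}$. In Section 5 we use closure to split the tasks into two classes, such that each box is either cheap to hit or divided almost evenly. We keep the cheaper class and repeat $O(\log\log\log N)$ times.

### 1.2 Other Related Work

Armbruster, Rohwedder and Wiese [3] gave a $(2+\epsilon)$-approximation for GSP and a $(1+\epsilon)$-approximation for weighted tardiness. Both need quasi-polynomial time and quasi-polynomially bounded sizes. Without release dates, GSP has a polynomial time $(4+\epsilon)$-approximation [13] and, for quasi-polynomially bounded data, a QPTAS [1]. Weighted flow time has a pseudopolynomial time $O(1)$-approximation [9] and a PTAS [2].

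Several of our tools are known. Knapsack-cover inequalities were introduced to approximation algorithms in [10], and the separate treatment of small and large tasks comes from [6, 11]. Our sampling is a simple form of quasi-uniform sampling [12, 21]. We count pairs with the technique of Clarkson and Shor [14] and with Davenport–Schinzel sequences [20]. Our types of pairs resemble the corner and crossing intersections of rectangles used in [18].

## 2 Reduction to Large Tasks

We first compute a schedule that minimizes $\max_jf_j(C_j)$ [4]. Its value $F$ satisfies $F\le OPT\le nF$, and if $F=0$ we are done. Some optimal schedule has integer completion times that are at most $H=\max_jr_j+\sum_jp_j$.

Consider the prices $2^\ell F/n$ for $\ell=0,\dots,\lceil2\log_2n\rceil$. For each job $j$ and each price that is at least $f_j(r_j+p_j)$, we find the latest integer $t\le H$ for which $f_j(t)$ is at most this price. These times are the *candidate deadlines* $d_j^0<d_j^1<\cdots$ of $j$. Each gets the smallest price that produces it.

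For each $\ell\ge1$ we create a *task* $i=(j,\ell)$ with $r_i=r_j$, $p_i=p_j$, $C_i^-=d_j^{\ell-1}$ and $C_i=d_j^\ell$. Its cost $c_i$ is the price of $d_j^\ell$. *Buying* $i$ raises the deadline of $j$ to at least $C_i$.

Let $N=O(n\log n)$ be an upper bound on the number of tasks that exceeds a sufficiently large constant. We set $k=\lceil c_0\log\log N\rceil$ for a large constant $c_0$, and $\Gamma=3k+1$.

Let $\mathbb T$ be the set of all release dates and candidate deadlines. In Sections 2 and 3, all times belong to $\mathbb T$. Given a candidate deadline $d_j$ for each job, we define for $s\le t$
$$D(s,t)=\sum_{j:\ s\le r_j,\ d_j\le t}p_j-(t-s).$$
Note that $D(t,t)=0$. The interval $[s,t]$ is *overloaded* if $D(s,t)>0$. If no interval is overloaded, the earliest-deadline-first rule meets all deadlines [17]. For a task $i$ of job $j$ we write $d_i=d_j$, and we define
$$T(s,t,\lambda)=\{i:\ s\le r_i,\ d_i\le t<C_i,\ p_i\ge\lambda\}.$$
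Buying any task of $T(s,t,D(s,t))$ removes the overload of $[s,t]$.

We use the following result of Bansal and Pruhs [6, 7]. Suppose we are given points with integer requirements, rectangles of the form $(-\infty,r]\times[a,b)$ with costs, and a fractional multi-cover with values in $[0,1]$. Then in randomized polynomial time one can meet all requirements, using each rectangle at most once, at an expected cost within a constant factor of the fractional cost.

**Lemma 1** *In randomized polynomial time we can compute deadlines $d$ with $\mathbb E[\sum_jf_j(d_j)]=O(\log k)\cdot OPT$, and task weights $y_i\in[0,1]$ with $c\cdot y=O(OPT)$, such that*
$$y\big(T(s,t,\Gamma D(s,t))\big)\ge4\quad\text{for every overloaded }[s,t].\tag{1}$$

*Proof* We use variables $1\ge y_{(j,1)}\ge y_{(j,2)}\ge\dots\ge0$. Given deadlines $d$, we say that a task $i$ *covers* $[s,t]$ if $s\le r_i$ and $d_i\le C_i^-\le t<C_i$. For each $d$ and each overloaded interval, consider the inequality
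$$\sum_{i\text{ covers }[s,t]}\min\{p_i,D(s,t)\}\,y_i\ge D(s,t).$$
Round the optimal completion times up to candidates, and set $y_i=1$ for all tasks up to these candidates. This satisfies all the inequalities. The prices of a job increase geometrically, so the cost is at most $6\,OPT$, even including the prices of the deadlines $d_j^0$.

Let $\beta=4(\log_2\Gamma+4)$. Given $y$, let $d_j$ be the latest candidate whose task has $y_i\ge1/\beta$, or $d_j^0$ if there is none. As in [10], the ellipsoid method finds a vector $y$ of cost $O(OPT)$ that satisfies the inequalities for its own deadlines $d$. These deadlines cost $O(\beta)\cdot OPT$. We discard the tasks with $y_i\ge1/\beta$.

For each integer $a\ge0$, let $m_a(s,t)$ be the weight of the tasks with size in $[2^a,2^{a+1})$ that cover $[s,t]$. We apply the cited result to $\beta y$ in each size class. At a total expected cost of $O(\beta)\cdot OPT$, this buys at least $\lfloor\beta m_a(s,t)\rfloor$ such tasks for all $a,s,t$.

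Fix an overloaded interval and let $D=D(s,t)$. The tasks covering it belong to different jobs. If those with $p_i<\Gamma D$ contribute at least $D/2$ to its inequality, its overload drops by at least
$$\sum_{a:\,2^a<\Gamma D}\min\{2^a,D\}\,(\beta m_a(s,t)-1)\ \ge\ \frac{\beta D}4-(\log_2\Gamma+3)D=D.$$
Hence an interval that stays overloaded is covered by tasks of size at least $\Gamma D$ and total weight at least $1/2$. None of their jobs was postponed beyond $t$, since this would have removed the overload. Overloads only decrease, so the new deadlines and the weights $8y$ satisfy (1). □

From now on $d$ and $y$ are fixed, and we discard the tasks with $C_i\le d_i$.

## 3 Reduction to Closed Families

The sets $T(s,t,\lambda)$ depend on both $r_i$ and $d_i$. In this section we replace these two numbers by a single position $\pi_i$ and construct three closed families. Everything rests on the following identity, which holds for $s\le s'\le t\le t'$ by the definition of $D$:
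$$D(s,t')-D(s',t')=D(s,t)-D(s',t)+\sum_{j:\ s\le r_j<s',\ t<d_j\le t'}p_j.\tag{2}$$

A *level* is a number $p_i+1$ or a positive number $D(s,t)$. In this section $\lambda$ always denotes a level. There are polynomially many times and levels, so all notions below can be computed in polynomial time.

### 3.1 Busy Intervals

An interval $[s,t]$ with $s<t$ is *busy* if $D(s,t)>D(s',t)$ for all $s'\in(s,t]$. Busy intervals are overloaded. A time $t'$ *continues* a busy interval $[s,t]$ if $t'=t$, or if $t'>t$ and $[s',t']$ is busy for some $s'\in(s,t]$.

**Lemma 2**
1. *If $[s,t]$ and $[s',t']$ are busy and $s\le s'\le t\le t'$, then $[s,t']$ is busy.*
2. *If $t'$ continues $[s,t]$, then $[s,t']$ is busy, and every time that continues $[s,t']$ also continues $[s,t]$.*

*Proof* 1. For $s''\in(s,t]$, identity (2) gives $D(s,t')>D(s'',t')$. For $s''\in(t,t']$ we have $D(s,t')\ge D(s',t')>D(s'',t')$.

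2. We may assume that $t'>t$, so $[s',t']$ is busy for some $s'\in(s,t]$. Then $[s,t']$ is busy by part 1. Let $[s'',t'']$ be busy with $t''>t'$ and $s''\in(s,t']$. Either $s''\le t$, or $[s',t'']$ is busy by part 1. In both cases $t''$ continues $[s,t]$. □

Let $T^*(s,t,\lambda)=T(s,t,\max\{\lambda,D(s,t)\})$ and let $m\in\{1,2,3\}$.

- A triple $(s,t,\lambda)$ is *$m$-anchored* if $[s,t]$ is busy and $y(T^*(s,t',\lambda))\ge m$ for every $t'$ that continues $[s,t]$. By Lemma 2, each such triple $(s,t',\lambda)$ is then $m$-anchored too.
- An interval $[s,t]$ is *$m$-strong at $\lambda$* if $y(T(s,t,\lambda))\ge mk$, or if $(a,t,\lambda)$ is $m$-anchored for some $a\ge s$. This property is preserved when $m$, $s$ or $\lambda$ decreases.

**Lemma 3** *Let $[a,t]$ and $[b,t]$ be busy, and let $Q$ be the set of tasks of $T(a,t,\lambda)$ released before $b$.*
1. *If $a\le b$ and $t'$ continues $[b,t]$, then $T^*(a,t',\lambda)\setminus Q\subseteq T^*(b,t',\lambda)$.*
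2. *If $m\ge2$, the triple $(a,t,\lambda)$ is $m$-anchored, and $[b,t]$ is not $(m-1)$-strong at $\lambda$, then $a<b$ and $y(Q)>1$.*

*Proof* 1. The time $t'$ also continues $[a,t]$, so $D(a,t')\ge D(b,t')>0$. Let $i\in T^*(a,t',\lambda)$. If $r_i\ge b$, then $i\in T^*(b,t',\lambda)$. If $r_i<b$, then $d_i\le t$, because otherwise (2) gives $D(a,t')>p_i$. In this case $i\in Q$.

2. If $a\ge b$, then $[b,t]$ is $m$-strong at $\lambda$. If $a<b$ and $y(Q)\le1$, then $(b,t,\lambda)$ is $(m-1)$-anchored by part 1. □

**Lemma 4** *Every busy interval $[s,t]$ is 3-strong at $\lambda=D(s,t)$.*

*Proof* Assume that $y(T(s,t,\lambda))<3k$. Let $s=s_1<\dots<s_q$ be the times $a\ge s$ for which $[a,t]$ is busy, and let $s_{q+1}=t$. The values $D(s_e,t)$ decrease from $\lambda$ to $0$, and the maximum of $D(\cdot,t)$ on $(s_e,t]$ is attained at $s_{e+1}$.

We greedily partition $s_1,\dots,s_q$ into maximal groups $s_e,\dots,s_f$ such that the tasks of $T(s,t,\lambda)$ released in $[s_e,s_f)$ have weight at most 1. For each group but the last, those released in $[s_e,s_{f+1})$ have weight more than 1. So there are at most $\Gamma$ groups, and one of them satisfies $D(s_e,t)-D(s_{f+1},t)\ge\lambda/\Gamma$.

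Let $t'$ continue $[s_f,t]$. We claim that $D(s_e,t')\ge\lambda/\Gamma$. This is clear for $t'=t$. Otherwise $[s',t']$ is busy for some $s'\in(s_f,t]$, and (2) gives $D(s_e,t')>D(s_e,t)-D(s',t)\ge\lambda/\Gamma$.

Now (1) yields $y(T^*(s_e,t',\lambda))\ge4$, and Lemma 3 yields $y(T^*(s_f,t',\lambda))\ge3$. Hence $(s_f,t,\lambda)$ is 3-anchored. □

### 3.2 Three Closed Families

We also need triples that become anchored only at a later time. A triple $(a,t,\lambda)$ is *$m$-supported* if there is a time $t'\ge t$, called its *origin*, such that $(a,t',\lambda)$ is $m$-anchored and
$$y\big(T(a,t,\lambda)\cap T(a,t',\lambda)\big)\ge1.$$
Then $(a,t'',\lambda)$ is $m$-supported for all $t''\in[t,t']$. Every $m$-anchored triple is $m$-supported.

Let $\mathcal F_m$ consist of the $m$-supported triples $v$ with the following property: whenever an $m$-supported triple crosses $v$, its extension by $v$ is $m$-supported.

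**Lemma 5** *The family $\mathcal F_m$ is closed and contains all $m$-anchored triples.*

*Proof* Let $u,v\in\mathcal F_m$, where $u$ crosses $v$. The extension $u'$ is $m$-supported. Let $w$ be an $m$-supported triple that crosses $u'$. If $t_w>t_u$, then $w$ crosses $v$. Otherwise $w$ crosses $u$, and its extension by $u$ is $m$-supported and crosses $v$. In both cases $(s_w,t_v,\lambda_w)$ is $m$-supported. So $u'\in\mathcal F_m$.

Now let $v$ be $m$-anchored, and let an $m$-supported triple $u$ with origin $t'$ cross it. If $t_v\le t'$, the extension is $m$-supported with the same origin. Otherwise $t_v$ continues $[s_u,t']$, so the extension is $m$-anchored. □

We say that $[s,t]$ is *settled at $\lambda$* if $y(T(s,t,\lambda))\ge k$, or if $(a,t,\lambda)\in\mathcal F_1\cup\mathcal F_2\cup\mathcal F_3$ for some $a\ge s$. An interval that is 1-strong at $\lambda$ is settled at $\lambda$. The next lemma considers two overlapping busy intervals. If their union is stronger than the right one, then the left one is settled.

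**Lemma 6** *Let $m\in\{2,3\}$, and let $[s,t]$ and $[b,t']$ be busy with $s<b\le t\le t'$. Suppose that $[s,t']$ is $m$-strong at $\lambda_0$ and $[b,t']$ is not $(m-1)$-strong at $\lambda_0$. Then $[s,t]$ is settled at some level $\lambda\ge\lambda_0$.*

*Proof* Let $\lambda=\max\{\lambda_0,D(s,t')\}$. The interval $[s,t']$ is busy, and it is $m$-strong at $\lambda$ by assumption or by Lemma 4. Moreover,
$$\text{every }i\in T(s,t',\lambda)\text{ with }r_i<b\text{ has }d_i\le t,\tag{3}$$
because otherwise (2) gives $D(s,t')>p_i\ge\lambda$.

Suppose that $y(T(s,t',\lambda))\ge mk$. Since $y(T(b,t',\lambda))<(m-1)k$, statement (3) gives $y(T(s,t,\lambda))\ge k$, and we are done.

Otherwise $(a,t',\lambda)$ is $m$-anchored for some $a\ge s$. Lemma 3 and (3) imply the following for all $a'\ge s$ and $\lambda'\ge\lambda$:
$$\text{if }(a',t',\lambda')\text{ is $m$-anchored, then }(a',t,\lambda')\text{ is $m$-supported.}\tag{4}$$
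So $v=(a,t,\lambda)$ is $m$-supported. We show that $v\in\mathcal F_m$. Let an $m$-supported triple $u$ with origin $t''$ cross $v$.

- If $t\le t''$, the extension is $m$-supported with the same origin.
- If $t''<t$ and $s_u<s$, then $t$ continues $[s_u,t'']$, because $[s,t]$ is busy and $s\le a<t''$. So the extension is $m$-anchored.
- If $t''<t$ and $s_u\ge s$, then $t'$ continues $[s_u,t'']$, because $[a,t']$ is busy. So $(s_u,t',\lambda_u)$ is $m$-anchored, and (4) applies. □

### 3.3 Positions of the Tasks

A *gap* is an open interval between two consecutive elements of $\mathbb T$. A busy interval $[s,t]$ *blocks* a task $i$ if $r_i<s$, $t<C_i$, and $[s,t]$ is not 1-strong at $p_i+1$. Let $U_i$ be the union of the closed real intervals that block $i$. We choose $\pi_i$ as follows.

- **(a)** If the gap ending at $d_i$ is not contained in $U_i$, we place $\pi_i$ in this gap.

Otherwise, let $[b_i,e_i]$ be the connected component of $U_i$ that contains this gap.

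- **(b)** If there is a time $t'\ge d_i$ such that $[b_i,t']$ is busy and not 2-strong at $p_i+1$, we place $\pi_i$ in the gap ending at $b_i$.
- **(c)** If there is no such time, we place $\pi_i$ in the gap starting at $e_i$.

In all cases $\pi_i>r_i$ and $\pi_i\notin U_i$. We have $\pi_i>d_i$ exactly in case (c).

**Lemma 7** *Let $[s,t]\subseteq[b_i,e_i]$ block $i$. Then there is an interval $[s',t']\supseteq[s,t]$ that blocks $i$ and for which $[b_i,t']$ is busy.*

*Proof* We use induction on $s$. The case $s=b_i$ is trivial. Otherwise the gap ending at $s$ lies in a blocking interval. By induction there is a blocking interval $[s',t']$ with $s'<s\le t'$ such that $[b_i,t']$ is busy. If $t'\ge t$, we take $[s',t']$. Otherwise $[b_i,t]$ is busy by Lemma 2, and we take $[s,t]$. □

Two things remain to be shown. The boxes must describe the true constraints, and they must have enough weight.

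**Lemma 8** *Let $[s,t]$ be busy and let $\lambda$ be the highest level at which it is settled. Then $\lambda\ge D(s,t)$ and $B(s,t,\lambda)=T(s,t,\lambda)$.*

*Proof* The first claim follows from Lemma 4. Consider a task $i$ with $p_i\ge\lambda$ and $t<C_i$. The interval $[s,t]$ is not settled at any level above $p_i$. Hence, if $r_i<s$, then $[s,t]$ blocks $i$, and $i$ belongs to neither set.

Now let $r_i\ge s$. We must show that $\pi_i<t$ if and only if $d_i\le t$. This is clear in case (a).

In case (b), suppose that $\pi_i<t<d_i$, and let $t'$ be the time from the rule. Then $s\le r_i<b_i\le t<d_i\le t'$, so (2) gives $D(s,t')>p_i$. By Lemmas 2 and 4, $[s,t']$ is 3-strong at $p_i+1$. Lemma 6 with $m=3$ and $b=b_i$ settles $[s,t]$ above $p_i$, a contradiction.

In case (c), suppose that $d_i\le t<\pi_i$. The gap ending at $t$ lies in $[b_i,e_i]$. By Lemma 7 there is a blocking interval $[s',t']$ with $s'<t\le t'$ such that $[b_i,t']$ is busy. By the rule, $[b_i,t']$ is 2-strong at $p_i+1$, and hence so is $[s,t']$. Lemma 6 with $m=2$ and $b=s'$ gives the same contradiction. □

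**Lemma 9** *Every $v\in\mathcal F_1\cup\mathcal F_2\cup\mathcal F_3$ satisfies $y(B(v))\ge1$.*

*Proof* We first prove the following claim by induction on decreasing $p_i$.

*If $[s,t]$ blocks $i$, $d_i\le t$ and $\pi_i>s$, then the tasks $i'$ with $r_{i'}>r_i$, $p_{i'}>p_i$, $\pi_{i'}<s$ and $C_{i'}>t$ have weight at least 1.*

Since $\pi_i\notin U_i$, we have $\pi_i>t\ge d_i$. So case (c) applies and $[s,t]\subseteq[b_i,e_i]$. Take $[s',t']$ from Lemma 7. At level $p_i+1$, the interval $[b_i,t']$ is 2-strong, while $[s',t']$ is not 1-strong.

Let $Q$ be the set of tasks of $T(b_i,t',p_i+1)$ released before $s'$. If $y(T(b_i,t',p_i+1))\ge2k$, then $y(Q)\ge k$. Otherwise $y(Q)>1$ by Lemma 3. If all positions in $Q$ are smaller than $s'$, the claim holds. Otherwise some $i'\in Q$ has $\pi_{i'}>s'$. It is blocked by $[s',t']$, and we apply the induction hypothesis to $i'$ and $[s',t']$. This proves the claim.

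Now let $v=(a,t,\lambda)$. Since $v$ is supported, $y(T(a,t,\lambda))\ge1$. If $T(a,t,\lambda)\subseteq B(v)$, we are done. Otherwise some $i\in T(a,t,\lambda)$ has $\pi_i>t\ge d_i$. Then the gap ending at $t$ lies in an interval that blocks $i$, and the tasks given by the claim belong to $B(v)$. □

## 4 Pairs of Tasks and Sampling

In this section and the next, tasks have positions, and $Z$ is a multiset of tasks. Boxes are taken within the multiset under consideration. We break ties by a tiny perturbation that increases sizes and decreases deadlines. Afterwards all positions, deadlines and sizes are distinct, and the boxes that we have to hit are unchanged.

### 4.1 Sparse Pairs

A *$K$-box* is a box with at most $K$ tasks, where $K\ge2$. A task *dominates* another if it has both a larger size and a later deadline. A pair $(x,z)$ with $\pi_x<\pi_z$ in which neither task dominates the other is

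- *sliding* if $p_x>p_z$ and $C_x<C_z$, and
- *nested* if $p_x<p_z$ and $C_x>C_z$.

We use a theorem of Szemerédi [20]. A sequence over $M$ symbols with no two equal neighbors and no alternating subsequence of length 7 has length $O(M\log^*M)$.

**Lemma 10** *The number of sliding pairs that lie in a $K$-box is $O(K|Z|\log^*|Z|)$.*

*Proof* First let $K=2$. For each pair $(x,z)$ we fix a time $t$ with $\pi_z<t<C_x$ such that no third task $w$ has $\pi_x<\pi_w<t<C_w$ and $p_w>p_z$. We may take these times distinct, and we list the pairs by time.

Suppose that $(x,z)$ and $(x,z')$ have times $t<t'$. Since $C_z>C_x>t'$, the choice of $t'$ forces $p_z<p_{z'}$. Then the choice of $t$ forces
$$\pi_{z'}>t.\tag{5}$$

Consider the sequence of first components, and delete each entry that equals its predecessor. By (5), the second component of a deleted entry occurs in no earlier pair. So at most $|Z|$ entries are deleted.

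Suppose that two tasks $x,x'$ with $\pi_x<\pi_{x'}$ form an alternating subsequence of length 7. Then there are entries $x',x,x,x',x$ at times $t_1<\dots<t_5$. Let $z$ be the partner of $x$ at time $t_3$. By (5), $\pi_z>t_2>\pi_{x'}$. Since $\pi_x<\pi_{x'}<t_3<C_{x'}$, the choice of $t_3$ forces $p_{x'}<p_z$. But also $\pi_{x'}<\pi_z<t_4<t_5<C_x<C_z$, which contradicts the choice of $t_4$. Szemerédi's theorem now gives the bound.

For general $K$, we fix a $K$-box for each pair and keep each task independently with probability $1/K$. With probability at least $1/(eK^2)$, exactly the two tasks of a pair remain in its box. The expected number of such pairs is $O((|Z|/K)\log^*|Z|)$ by the case $K=2$. □

Nested pairs can be much more numerous, so we need an extra condition for them.

**Lemma 11** *Let $\mathcal P$ be a set of nested pairs, each assigned a triple whose box is a $K$-box containing the pair. Assume the following.*

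$(*)$ *If $(x,z),(x,z')\in\mathcal P$ and the triple $v'$ of $(x,z')$ has $t_{v'}\ge C_z$, then $s_{v'}<\pi_w$ for all $w$ with $(w,z)\in\mathcal P$.*

*Then $|\mathcal P|=O(K|Z|\log^*|Z|)$.*

*Proof* By the same sampling argument it suffices to treat $K=2$. Pairs with the same first task then have different times. For each $z$ we discard the pair with the leftmost $x$, and for each $x$ we discard the pair with the latest time. This removes at most $2|Z|$ pairs.

Consider a remaining pair $(x,z)$ with time $t$. There is a pair $(x^-,z)\in\mathcal P$ with $\pi_{x^-}<\pi_x$. Its box does not contain $x$, so $p_{x^-}>p_x$. Also $C_{x^-}>C_z>t$. Let $w$ be the rightmost task to the left of $x$ with $p_w>p_x$ and $C_w>t$. Then $\pi_w\ge\pi_{x^-}$, and $\{w,x,z\}$ is a box.

Let $(x,z')$ be the next pair of $x$ in $\mathcal P$, with time $t'>t$. Its box does not contain $z$, so $C_z\le t'$. By $(*)$ it starts to the left of $w$. It does not contain $w$ either, so $t<C_w\le t'<C_x$.

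Thus $(w,x)$ is a sliding pair in a 3-box. Because $t<C_w\le t'$, different pairs $(x,z)$ yield different pairs $(w,x)$. Now we apply Lemma 10. □

We will give each task $z$ a *list* $A(z)\subseteq Z$. Two tasks are *linked* if one is on the list of the other. Lemmas 10 and 11 also hold within every subset of $Z$. So by repeatedly removing a task of minimum degree, we can link all their pairs using lists of length $O(K\log^*|Z|)$.

**Lemma 12** *We can compute lists of length $O(K\log^*|Z|)$ such that any two tasks $x,z$ in a common $K$-box are nested or linked, and $x\in A(z)$ if $x$ dominates $z$.*

*Proof* We link the sliding pairs as above. We add to $A(z)$ the $K$ nearest tasks on each side of $z$ that dominate $z$. This suffices, because a box containing $x$ and $z$ contains every task between them that dominates $z$. □

### 4.2 Sampling

A box is *$g$-rich* if it contains some task $z$ together with at least $g$ tasks of $A(z)$. By averaging, a box with $m$ pairwise linked tasks is $\frac{m-1}2$-rich.

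**Lemma 13** *Suppose that all lists have length at most $L$, and let $R$ contain each task independently with probability $q$. We can compute a set $X$ with $\Pr[z\in X]\le(L+1)^4e^{-qg/8}$ for each $z$, such that every $g$-rich box meets $X$ or contains at least $qg/2$ tasks of $R$.*

*Proof* A box is defined by four inequalities, so boxes have at most $(L+1)^4$ different intersections with $A(z)$. We put $z$ into $X$ if one of these intersections has at least $g$ tasks, but fewer than $qg/2$ of them are in $R$. The claim follows from the Chernoff bound and a union bound. □

**Lemma 14** *For $K\ge10$ we can compute lists of length $O(K\log^2|Z|)$ such that every box with at least $K$ tasks is $K/5$-rich.*

*Proof* We build a balanced binary tree on the tasks, ordered by position. For the task set $U$ of each node, we take the lists of Lemma 12 within $U$. A $K$-box of $U$ is a *suffix box* if its time $t$ exceeds all positions in $U$. It is a *prefix box* if its start $s$ precedes all of them.

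If a nested pair $(x,z)$ lies in a suffix box, then $z$ lies in the suffix box containing $x$ that has the earliest time. We add that box to $A(x)$. If the pair lies in a prefix box, then $x$ lies in the prefix box containing $z$ that has the lowest level. We add that box to $A(z)$. Now the tasks of every prefix or suffix box are pairwise linked.

Take a box with at least $K$ tasks, and raise its level until exactly $K$ remain. The lowest node containing all of them splits them into a suffix box of its left child and a prefix box of its right child. One of the two has at least $K/2$ tasks. □

**Lemma 15** *Given weights $y\in[0,1]^N$, we can compute a set $X$ and a multiset $Z$ with $|Z|\le2N^2$, $\mathbb E[c(X)]=O(c\cdot y)$ and $\mathbb E[c(Z)]=O(k)\,c\cdot y$, such that every box of weight at least 1 meets $X$ or contains at least $k$ tasks of $Z$.*

*Proof* We start with $\lfloor2Ny_i\rfloor$ copies of each task $i$. Every box of weight at least 1 then has at least $N$ copies.

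Suppose that all boxes not yet hit have at least $K$ copies. We apply Lemmas 14 and 13 with $g=K/5$ and $q=10h/K$, buy the set $X$ from Lemma 13, and keep only $R$. Each remaining box has at least $h$ copies. If $h$ is at least a large constant times $\log(K\log N)$, then each copy is bought with probability at most $1/K$.

We use this step twice: from $K=N$ to $h=\Theta(\log N)$, and from there to $h=k$. Each step increases the ratio between the expected cost of the multiset and the guaranteed number of copies by a factor of at most 10. □

**Corollary 1** *Given any weights $y\ge0$ and any $\mu>0$, we can hit all boxes of weight at least $\mu$ at expected cost $O(k/\mu)\,c\cdot y$.*

*Proof* We apply Lemma 15 to the weights $\min\{1,y_i/\mu\}$ and buy $X\cup Z$. □

## 5 Hitting a Closed Family

### 5.1 Halving

Intuitively, we want to call a task early if it lies in the first half of the boxes containing it. Different boxes can disagree on this. The next lemma shows that in a closed family only rich boxes have many disagreements.

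**Lemma 16** *Let $\mathcal F$ be closed with $h\le|B(v)|\le K$ for all $v\in\mathcal F$, and let $g,h\ge1$ be integers. We can compute a set $E\subseteq Z$ and lists of length $O(K\log^*|Z|)$ such that each box $B(v)$ with $v\in\mathcal F$ is $g$-rich or has at least $h/2-6g$ tasks in each of $E$ and $Z\setminus E$.*

*Proof* All triples in this proof belong to $\mathcal F$. Let $h_0=\lfloor h/2\rfloor$.

**Ranks.** For a triple $v$ and a position $\pi$, we define
$$\rho_v(\pi)=\min\big\{\,|\{w\in B(u):\pi_w\le\pi\}|\ :\ t_u=t_v,\ s_u\le s_v,\ \lambda_u\ge\lambda_v\big\}.$$
This function is 0 up to $s_v$ and eventually at least $h$. It increases in unit steps, and only at positions of tasks in one of the boxes $B(u)$. Such a task belongs to $B(v)$ if it lies to the right of $s_v$. Hence there are tasks $z_1,\dots,z_h\in B(v)$ with $\rho_v(\pi_{z_i})=i$.

**The set $E$.** We say that $u$ *passes* $z$ if $s_u<\pi_z<t_u<C_z$. In this case, let $\sigma(u,z)$ be the number of tasks $w\in B(u)$ with $\pi_w<\pi_z$ and $C_w>C_z$. We define
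$$E=\{z:\ \text{some }u\text{ passes }z\text{ with }\lambda_u>p_z\text{ and }g\le\sigma(u,z)\le h_0\}.$$

**Screened tasks.** A task $z\in B(v)$ is *$q$-screened in $v$* if some $u$ passes $z$ with $s_u\le s_v$, $\lambda_u>p_z$ and $\sigma(u,z)\le q$. Let $\mathcal P_q$ be the set of nested pairs $(x,z)$ for which there is a triple $v$ such that $x,z\in B(v)$, $\rho_v(\pi_x)>q$, and $z$ is $q$-screened in $v$. We assign one such $v$ to each pair.

We claim that $\mathcal P_q$ satisfies $(*)$. Let $(x,z),(x,z')\in\mathcal P_q$, where the triple $v'$ of $(x,z')$ has $t_{v'}\ge C_z$. Among the triples $u$ that pass $z$ with $\lambda_u>p_z$ and $\sigma(u,z)\le q$, take one with the smallest start. Then $s_u<\pi_w$ for all $(w,z)\in\mathcal P_q$, so it suffices to show that $s_{v'}\le s_u$. Otherwise,
$$s_u<s_{v'}<\pi_x<\pi_z<t_u<C_z\le t_{v'}\qquad\text{and}\qquad\lambda_u>p_z>p_x\ge\lambda_{v'}.$$
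So $u$ crosses $v'$, and its extension $u'$ belongs to $\mathcal F$. Every task of $B(u')$ with position at most $\pi_x$ is counted by $\sigma(u,z)$. Hence $\rho_{v'}(\pi_x)\le q$, a contradiction.

**The lists.** We take the lists of Lemma 12, and we link the pairs of $\mathcal P_g$ and $\mathcal P_{h_0}$ using Lemma 11. For each $z$, consider the triples that pass $z$ and whose box has at most $h_0$ tasks with position at most $\pi_z$. If there are any, let $u^*(z)$ be one with the smallest start, and add $B(u^*(z))$ to $A(z)$.

Now fix a triple $v$ whose box is not $g$-rich. Then $B(v)$ contains at most $2g$ pairwise linked tasks.

**The second half.** Suppose that $z=z_i\in E$ with $i>h_0$, and let $u$ be a triple showing that $z\in E$. If $s_u>s_v$, then the at least $g$ tasks counted by $\sigma(u,z)$ lie in $B(v)$ and dominate $z$. This would make $B(v)$ $g$-rich. Hence $s_u\le s_v$, and $z$ is $h_0$-screened in $v$.

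So every nested pair of such tasks belongs to $\mathcal P_{h_0}$. These tasks are therefore pairwise linked, and there are at most $2g$ of them. It follows that $|B(v)\setminus E|\ge h/2-2g$.

**The first half.** Consider the tasks $z_i\notin E$ with $g<i\le h_0$. Those that are $g$-screened in $v$ are pairwise linked, because their nested pairs belong to $\mathcal P_g$. So there are at most $2g$ of them.

Let $(x,z)$ be a nested pair among the others. The triple attaining the minimum in $\rho_v(\pi_z)\le h_0$ shows that $u=u^*(z)$ exists and that $s_u\le s_v$. Since the pair is nested, $u$ also passes $x$, and $\sigma(u,x)\le h_0$. If $\lambda_u>p_x$, then $x\notin E$ gives $\sigma(u,x)<g$, so $x$ would be $g$-screened in $v$. Hence $\lambda_u\le p_x$ and $x\in B(u)\subseteq A(z)$.

So these tasks are pairwise linked as well, and there are at most $2g$ of them. Altogether, $|B(v)\cap E|\ge h_0-5g\ge h/2-6g$. □

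### 5.2 The Algorithm

*Proof of Theorem 2* If $u'$ is the extension of $u$ by $v$, then $B(u')\subseteq B(u)\cup B(v)$. So whichever tasks we buy, the triples whose boxes are not yet hit form a closed family. We always let $\mathcal F$ denote this remaining family.

We apply Lemma 15, buy $X$, and call the resulting multiset $Z_0$. Next we apply Corollary 1 with $\mu=k^2$, using the multiplicities in $Z_0$ as weights. The expected cost so far is $O(c\cdot y)$. Every remaining box has between $k$ and $K=k^2$ tasks of $Z_0$.

Let $\ell=\log_2k$, and let $c_1$ be a large constant. We start with $Z=Z_0$ and $h=k$. While $h>24c_1\ell^2$, we perform the following round.

1. Apply Lemma 16 with $g=\lfloor h/(12\ell)\rfloor$. The lists have length $O(k^2\log^*N)=O(k^3)$.
2. Apply Lemma 13 with $q=c_1\ell/g\le1$, and buy both $R$ and $X$. This hits all $g$-rich boxes. Each task is bought with probability at most $q+1/k=O(\ell^2/h)$.
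3. Replace $Z$ by the cheaper of $E$ and $Z\setminus E$, and replace $h$ by $\lceil h/2-6g\rceil$.

After each round, every remaining box has at least $h$ tasks of $Z$. When the loop ends we buy all of $Z$, which hits all remaining boxes.

A round multiplies $h$ by a factor between $(1-1/\ell)/2$ and $1/2$. So there are at most $\ell$ rounds, and after $i$ rounds we have $h\ge2^{-i}k/4$. At this point
$$c(Z)\le2^{-i}c(Z_0)\le\frac{4h}{k}\,c(Z_0).$$
Hence each round, and also the final purchase, has expected cost $O(\ell^2/k)\,\mathbb E[c(Z_0)]=O(\ell^2)\,c\cdot y$. The total is $O(\ell^3)\,c\cdot y$, and $\ell=O(\log\log\log N)$. □

*Proof of Theorem 1* We compute $d$ and $y$ by Lemma 1, and the positions and the families $\mathcal F_1,\mathcal F_2,\mathcal F_3$ as in Section 3. We hit all boxes of weight at least $k$ using Corollary 1. We also hit all boxes of the three families using Theorem 2, which applies by Lemmas 5 and 9. The set $S$ of bought tasks has expected cost $O(\log^3k)\cdot OPT$.

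Let $[s_0,t]$ be overloaded, and let $s$ be the largest maximizer of $D(\cdot,t)$ on $[s_0,t]$. Then $[s,t]$ is busy and $D(s,t)\ge D(s_0,t)$. Let $\lambda$ be the highest level at which $[s,t]$ is settled. By Lemma 8, the box $B(s,t,\lambda)$ equals $T(s,t,\lambda)$. It has weight at least $k$ or contains the box of a member of some $\mathcal F_m$. Hence $S$ contains a task of $T(s,t,\lambda)$. Since $\lambda\ge D(s_0,t)$, this task removes the overload of $[s_0,t]$.

So after buying $S$ no interval is overloaded, and the earliest-deadline-first rule meets all deadlines. The schedule costs at most $\sum_jf_j(d_j)+c(S)$, which is $O((\log\log\log n)^3)\cdot OPT$ in expectation. □

## 6 Conclusion and Open Questions

We gave a randomized polynomial time $O((\log\log\log n)^3)$-approximation for GSP on one machine with arbitrary job sizes. We did not obtain a constant ratio. Each of our halving rounds pays separately for its rich boxes, so a sharper analysis of a single round cannot remove the dependence on $n$. It is open whether Theorem 2 holds with a constant factor, and whether the knapsack-cover relaxation of GSP has a bounded integrality gap. It would also be interesting to derandomize the algorithm, or to obtain a constant ratio in fixed-parameter time when the parameter is the number of jobs with positive cost, in the spirit of [15].
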